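# How Deep Must a GNN Be? The Exact Depth Threshold for Semi-Supervised Node Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a bounded number of layers, the depth that a graph neural network (GNN) of any architecture and width needs for semi-supervised node classification. The setting is a symmetric contextual stochastic block model with $n$ nodes, average degree $d$, Kesten–Stigum ratio $\kappa>1$, and $m$ observed labels (or features carrying equivalent information), where $1\ll m\ll n$. The critical depth is
$$k^*=\min\Big\{\log_\kappa\frac nm,\quad \log_\kappa m+\log_d\frac n{m^2},\quad \log_d n\Big\}.$$
Below $k^*$, no GNN beats random guessing. Above $k^*$, some GNN attains the accuracy of the Bayes classifier that sees the whole graph. We prove this for any number of classes when the degree grows. For bounded degree we prove it for two classes down to the Kesten–Stigum threshold, with a window of $O(\log\log n)$ layers in the boundary case $\kappa^2=d$. The first term of $k^*$ is the prediction of the usual tree approximation. When $m$ is polynomially smaller than $\sqrt n$, that prediction is wrong: cycles in the receptive field save a constant fraction of the layers.

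## 1 Introduction

Depth is a basic design choice for a GNN, and its statistical role is poorly understood. Vinas and Amini [1] showed that the polynomial features $A^kX$ separate the classes of a contextual stochastic block model (CSBM) at a rate that does not improve with the fixed depth $k$. This leaves open what depth can do for other architectures, and what it can do when labels are so scarce that a bounded neighborhood contains none.

In this paper we ask for the smallest depth at which *any* GNN can classify the nodes. The difficulty is that this depth often lies beyond $\frac12\log_dn$, where neighborhoods stop being trees. The receptive field may then contain polynomially many cycles, and a lower bound has to account for every way of using them. We show that they can be used, and we determine by how much.

### 1.1 SSNC with GNNs

In semi-supervised node classification (SSNC), we observe an adjacency matrix $A$ and an input $X_i$ at each node $i\in[n]$. The input contains the features of $i$, and also its label if that label is observed. A GNN of depth $k$ computes
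$$Z_i^{(0)}=(i,X_i),\qquad Z_i^{(l+1)}=F_l\big(Z_i^{(l)},\{Z_j^{(l)}:A_{ij}=1\}\big),$$
and predicts the label $y_i$ from $Z_i^{(k)}$.

We place no restriction on the width or on the maps $F_l$. They may be randomized, may depend on all model parameters, and may be trained on independent graphs. Global pooling and weights fitted to the test graph are excluded, since they move information outside the layers.

The *view* of depth $k$ from $i$ consists of the nodes within distance $k$, their inputs, and the edges with an endpoint at distance less than $k$. The output of a GNN is a function of the view. Conversely, a wide enough GNN computes any such function by forwarding everything it receives [17]. We therefore study
$$\mathrm{Acc}(k):=\sup\ \mathbb P(\hat y_o=y_o),$$
where $o$ is a uniform node and the supremum is over all randomized functions $\hat y_o$ of its view of depth $k$.

### 1.2 CSBM and Three Routes to a Label

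Represent the $L$ classes by vectors $e_a\in\mathbb R^{L-1}$, $a\in\mathbb Z_L$, with $\langle e_a,e_b\rangle=L\mathbb 1\{a=b\}-1$. Then $\sum_ae_a=0$ and $\frac1L\sum_ae_ae_a^T=I$. For $L=2$ the labels are $\pm1$.

The labels $y_1,\dots,y_n$ form a uniformly random partition into $L$ classes of equal size. Given the labels, edges are independent with probabilities
$$p_{ij}=\frac dn\big(1+\theta\langle y_i,y_j\rangle\big).$$
Together with the inputs $X_i$, this is the $(p,q)$-CSBM [1, 10]. We write $\kappa:=d\theta^2$.

Suppose that $m$ labels are observed. Here are three heuristic ways to use them.

**The tree route.** Sum the observed labels at distance $k$. There are about $md^k/n$ of them, each with correlation $\theta^k$ with the root. The squared signal-to-noise ratio is $m\kappa^k/n$, which reaches one at
$$k_{\rm tree}:=\log_\kappa(n/m).$$

**The loop route.** Split the sphere of radius $j+r$ into $d^j$ groups according to the ancestor at distance $j$. The number of edges between two groups is weak evidence about whether their ancestors share a class. If $d^j\kappa^{2r}\gg n$, this evidence clusters the ancestors without using any label. The observed labels then only need to name the clusters, which requires $md^j\kappa^r\gg n$. The two conditions balance at $\kappa^r=m$ and $d^j=n/m^2$, giving
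$$k_{\rm loop}:=\log_\kappa m+\log_d(n/m^2).$$

**The global route.** At depth $k_{\rm glob}:=\log_dn$, a node sees most of its component and can cluster it.

We set $k^*:=\min\{k_{\rm tree},k_{\rm loop},k_{\rm glob}\}$. Note that $k_{\rm loop}<k_{\rm tree}$ exactly when $m<\sqrt n$, and $k_{\rm loop}<k_{\rm glob}$ exactly when $\kappa^2>d$.

### 1.3 Paper Overview

We prove that all three routes work and that no other method is faster.

**Technical Contributions.**

- We generate a view with arbitrarily many cycles from a tree whose shape and collision pattern are independent of the labels.
- We bound the information in this representation at every depth up to $\log_dn$.
- We construct an estimator that uses cycles and matches this bound.

Section 2 states the results and discusses previous work. Section 3 constructs the classifiers, and Section 4 proves the lower bound on depth. Section 5 concludes.

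**Notation.** Constants $C,c>0$ depend only on $L$, $\theta$, and on $d$ when it is fixed. The *broadcast tree* is the Galton–Watson tree with Poisson$(d)$ offspring and a uniform root label, in which a child of a node labeled $e_a$ gets label $e_b$ with probability $(1+\theta\langle e_a,e_b\rangle)/L$. For fixed $d$, labeled balls of fixed radius converge to this tree, and node averages of bounded functions of such balls converge in probability [9].

## 2 Main result

We fix $L\ge2$ and $\theta\in(-\frac1{L-1},1)\setminus\{0\}$, and make the following assumptions.

**(A1)** Either $d$ is fixed and $\kappa>1$ (*bounded degree*), or $d\to\infty$ with $d=n^{o(1)}$ (*growing degree*).

**(A2)** Given the labels, the $X_i$ are independent of each other and of $A$, with a law depending only on $y_i$. With $\zeta_i:=\mathbb E[y_i\mid X_i]$, the law of $(y_i,\zeta_i)$ is invariant under permutations of the classes.

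By symmetry, $\mathbb E\zeta_i\zeta_i^T=sI$ for a scalar $s$. The likelihood ratio of $X_i$ given $y_i$, relative to its marginal law, is $1+\langle\zeta_i,y_i\rangle$. Hence
$$\mathbb E[\zeta_i\mid y_i]=sy_i,\qquad \mathbb E[\|\zeta_i\|^2\mid y_i]\le Cs.\tag{1}$$
We define $m:=ns$. If each label is revealed independently and there are no features, $m$ is the expected number of revealed labels. If $L=2$ and $X_i\sim N(y_i\mu,I)$ with $\|\mu\|\to0$, then $m\sim n\|\mu\|^2$.

**(A3)** $m\to\infty$ and $m/n\to0$.

The last assumption is used only for the sharp lower bound.

**(A4)** Either $\kappa^2>d$, or $\kappa^2<d$ and at least one of $L=2$ and $m\le\sqrt n$ holds.

Assumption (A4) is automatic for growing degree. For two classes it excludes only $\kappa^2=d$.

### 2.1 Informal statement

**Theorem 1 (Informal).** *Under (A1)–(A4), the smallest depth at which some GNN beats random guessing is $k^*+O(1)$. If the degree grows or $L=2$, the best accuracy rises from chance to the Bayes accuracy within $O(1)$ layers of $k^*$.*

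For example, take $d=16$, $\theta^2=1/2$ and $m=n^{1/4}$. Then $k_{\rm tree}=k_{\rm glob}=\log_dn$, while $k^*=\frac56\log_dn$. A GNN can succeed while seeing only about $n^{5/6}$ nodes, at a depth where the tree approximation predicts no signal.

### 2.2 Formal statement

For $L=2$ and bounded degree, let $\mathrm{Acc}^*$ be the limit, as $R\to\infty$, of the best probability of guessing the root label of the broadcast tree from the tree and its labels at depth $R$.

**Theorem 2 (Signal bound).** *Assume (A1)–(A3).*

*(a) For growing degree, $\mathrm{Acc}(k)\to1$ if $k\ge k^*+11$.*

*(b) For bounded degree, $\liminf\mathrm{Acc}(k)\ge\frac1L+c$ if $k-k^*\to\infty$.*

*(c) For bounded degree and $L=2$, $\mathrm{Acc}(k)\to\mathrm{Acc}^*$ if $k-k^*\to\infty$. The accuracy of the Bayes classifier based on all of $(A,X)$ has the same limit.*

The divergence in (c) may be arbitrarily slow. So for each $\varepsilon>0$, a constant number of layers beyond $k^*$ gives accuracy at least $\mathrm{Acc}^*-\varepsilon$ for all large $n$.

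**Theorem 3 (Noise bound).** *Assume (A1) and (A2). For integers $0\le r\le k\le\log_dn$, put*
$$H_r:=d^{k-r}\kappa^r,\qquad V_r:=\sum_{h=0}^{r-1}d^{k-h}\kappa^{2h}.$$
*Then*
$$\Big(\mathrm{Acc}(k)-\frac1L\Big)^2\le C\Big(sH_r+s\sqrt{V_r}+\frac{V_r}n\Big).$$
*If $L=2$, the term $s\sqrt{V_r}$ can be omitted.*

**Theorem 4 (Main result).** *Assume (A1)–(A4). Then the conclusions of Theorem 2 hold, and for every $k$,*
$$\mathrm{Acc}(k)\le\frac1L+C\kappa^{(k-k^*)/2}.\tag{2}$$

*Proof.* We may assume $k<k^*$. It suffices to bound each term in Theorem 3 by $C\kappa^{k-k^*}$.

Suppose $\kappa^2>d$, and take $r=\min\{k,\lceil\log_\kappa m\rceil\}$. Then $V_r\le Cd^k(\kappa^2/d)^{r-1}$. This gives $\sqrt{V_r}\le CH_r$ and $V_r/n\le Cd^{k-k_{\rm loop}}$. If $r=k$, then $sH_r=\kappa^{k-k_{\rm tree}}$. Otherwise $r\ge\log_\kappa m$, and $sH_r=sd^k\theta^{2r}\le d^{k-k_{\rm loop}}$.

Suppose $\kappa^2<d$, and take $r=k$. Then $sH_k=\kappa^{k-k_{\rm tree}}$ and $V_k/n\le Cd^{k-k_{\rm glob}}$. If $m\le\sqrt n$, we also have $s\sqrt{V_k}\le Cd^{(k-k_{\rm glob})/2}\le C\kappa^{k-k^*}$. ∎

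If $\kappa^2=d$, then $V_k=kd^k$. The choice $r=k$ gives (2) with an extra factor $\sqrt{\log n}$, so the threshold is $k^*+O(\log\log n)$.

The networks behind Theorem 2 are wide, and we do not bound their running time. The tree route can also be realized by a poly-GNN with a bounded number of nonlinear layers on top. For $L=2$, define scalar messages by
$$z^0_{u\to w}=\zeta_u/s,\qquad z^{l+1}_{u\to w}=\frac1{d\theta}\sum_{v\sim u,\,v\ne w}z^l_{v\to u}.\tag{3}$$
After $r$ such layers, replace each message $z$ by $\rho\,\mathrm{sign}(z)\mathbb 1\{|z|>x\}$. Then apply $R$ layers of belief propagation (BP),
$$z_{u\to w}\leftarrow\tanh\sum_{v\sim u,\,v\ne w}\operatorname{artanh}(\theta z_{v\to u}).$$
The last layer sums over all neighbors and outputs the sign.

**Theorem 5 (Poly-GNNs).** *Assume (A1)–(A3), $L=2$, bounded degree, and $k_{\rm tree}\le(1-\delta)\log_dn$ for a fixed $\delta>0$. Let $r-k_{\rm tree}\to\infty$ with $r-k_{\rm tree}\le\log\log n$. For every $\varepsilon>0$ there are constants $x,\rho,R$ for which this network has accuracy at least $\mathrm{Acc}^*-\varepsilon-o(1)$.*

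### 2.3 Previous Work

Baranwal et al. [6] quantified the gain from one graph convolution in the CSBM. Wu et al. [23] and Vinas and Amini [1] studied repeated convolutions. These results concern particular architectures on graphs of growing degree.

For bounded degree, Baranwal et al. [7] derived a message-passing classifier on the limiting tree. The closest work on our question is by Baranwal [5], who shows that the value of depth for that classifier is governed by $\kappa$. There the feature strength is fixed, and $n\to\infty$ before the depth grows.

Kanade, Mossel and Schramm [16] and Mossel and Xu [20] studied local algorithms with side information. Yu and Polyanskiy [24], completing a program of Mossel, Neeman and Sly [19], proved that local BP is optimal for two classes with side information of fixed strength. The scale $k_{\rm tree}$ is implicit in the theory of broadcasting on trees [12, 15]. These analyses of local algorithms couple the view to a tree. To our knowledge, neither a sharp bound beyond the range of that coupling nor the scale $k_{\rm loop}$ has appeared before.

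We borrow several ideas. Counting edges between two spheres to compare their centers is due to Abbe and Sandon [3]. Uniform control of quadratic forms in sparse graphs follows Guédon and Vershynin [13]. Improving a weak estimate by local BP is from [19], and Hopkins et al. [14] initialize BP from a local walk statistic, as we do in Theorem 5. Our lower bound builds on the marked branching process of Norros and Reittu [21], second moment bounds on reconstruction [4], and information percolation [2, 22].

Besides standard facts on random graphs and branching processes, we use three results without proof.

**Fact A [24, Theorem 1].** *Let $L=2$ and $\kappa>1$. Observe the labels at depth $R$ of the broadcast tree through independent copies of a fixed, nontrivial, symmetric channel. The best accuracy for the root, which is attained by BP, tends to $\mathrm{Acc}^*$ as $R\to\infty$.*

**Fact B [11, 18, 14].** *Consider bounded degree, $\kappa>1$, and i.i.d. uniform labels. There are $c>0$ and an algorithm with the following property. Given any graph that differs from the sample in $o(n)$ edges, it returns $z\in\{e_a\}^n$ with $\|\frac1n\sum_vz_vy_v^T\|\ge c$, with probability at least $c$. For $L=2$ the probability can be taken to be $1-o(1)$.*

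For the last sentence, [14, Theorem 1.1] gives expected overlap arbitrarily close to the optimum. By [19, Theorem 2.8], the overlap exceeds the optimum by at most $o_P(1)$.

**Fact C [2, 22].** *Let $x_v$ be i.i.d. uniform signs on a finite multigraph. For each edge $f=uv$, observe $x_ux_v\xi_f$, where the $\xi_f$ are independent signs with means $\theta_f$, independent of $x$. Then $\mathbb E\big[\mathbb E[x_ux_w\mid\text{observations}]^2\big]$ is at most the probability that $u$ and $w$ are connected when each edge is kept independently with probability $\theta_f^2$.*

## 3 Signal Analysis

This section proves Theorem 2. We first build a *probe*, which estimates the label of a target node $u$ with help from a reference node $u_0$. In Section 3.4 the root finds both nodes in its own neighborhood.

For growing degree let $t=1$. For bounded degree let $t\le\log\log n$ be any sequence of integers tending to infinity. In both cases $\kappa^t\to\infty$. Call a node *alive* if some node lies at distance $t$ from it. Let $u_0$ and $u$ be independent uniform nodes.

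**Proposition 6.** *There is a randomized rule $\phi(u_0,u)\in\mathbb R^{L-1}$ that uses views of depth at most $k^*+4t+6$ from $u_0$ and $u$, and has the following properties.*

*(a) For growing degree, $\mathbb P(\phi(u_0,u)=y_u)\to1$. This remains true if one node is deleted in advance.*

*(b) For bounded degree, $\|\phi\|\le1$. Conditionally on $u_0$ being alive,*
$$\frac1n\sum_u\phi(u_0,u)=o_P(1),\qquad\frac1n\sum_u\phi(u_0,u)y_u^T=\Phi+o_P(1),$$
*where $\Phi\succeq0$ is bounded and $\mathbb E\operatorname{tr}\Phi\ge c$. If $L=2$, then $\Phi$ is a known positive constant.*

### 3.1 Signal Growth along Spheres

Fix $j,r\ge0$, and in Sections 3.1 and 3.2 write $k=j+r$. Run a breadth-first search: $\mathcal S_0=\{u_0\}$, and $\mathcal S_{l+1}$ is the set of unvisited nodes adjacent to $\mathcal S_l$. At time $j$, add $u$ to $\mathcal S_j$ if it is unvisited.

Call the members of $\mathcal S_j$ *seeds*. For a seed $\alpha$, set $\mathcal S^\alpha_0=\{\alpha\}$. Let $\mathcal S^\alpha_{l+1}$ consist of the nodes of $\mathcal S_{j+l+1}$ that have exactly one neighbor in $\mathcal S_{j+l}$, with that neighbor in $\mathcal S^\alpha_l$. Write $S_l,S_l^\alpha$ for the sizes of these sets and $Y_l,Y_l^\alpha$ for their label sums.

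**Lemma 7.** *Suppose $d^k=o(n)$, and fix $h\ge0$. The following hold, with $O_P$ bounds uniform in $h$.*

*(a) $\max_{l\le k}S_l/d^l=O_P(1)$. If $h\le j$, then*
$$S_j/d^j=S_h/d^h+O_P(d^{-(h+1)/2})+o_P(1).$$

*(b) Let $c_\alpha$ be bounded weights determined by $u$, the labels and the first $j$ steps, of which $N_c\ge1$ are nonzero. Put $M_l=(d\theta)^{-l}\sum_\alpha c_\alpha Y_l^\alpha$. If $h\le r$, then*
$$M_r=M_h+O_P\big(\sqrt{N_c}\,\kappa^{-(h+1)/2}\big)+o_P(N_c).$$

The proof is in Appendix A. We record two consequences.

First, if $j\ge t$, then conditionally on $u_0$ being alive,
$$d^j/S_j=O_P(1).\tag{4}$$
For growing degree, take $h=0$ in (a). For bounded degree, take $h$ large and recall that the normalized generation size of the Poisson tree has a positive limit on survival.

Second, let $W_h(u):=(d\theta)^{-h}\sum_{v:\,\mathrm{dist}(u,v)=h}y_v$. Part (b) with the single seed $u$ gives
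$$(d\theta)^{-r}Y_r^u=W_h(u)+O_P(\kappa^{-(h+1)/2})+o_P(1).\tag{5}$$
Here $h=0$ for growing degree, and $h\le r$ is any fixed integer for bounded degree. We used that, with high probability, the ball of radius $h$ around $u$ is a tree and $\mathrm{dist}(u_0,u)>j+2h$.

### 3.2 The Tree and Loop Routes

Assume in this subsection that $k^*\le\log_dn-2t-2$. Our choices below satisfy $k\le k^*+t+2$, so $d^k\le nd^{-t}=o(n)$. They also satisfy $r\to\infty$ for bounded degree.

**Lemma 8.** *From the views of depth $k+1$ one can compute $\widehat W$ such that, conditionally on $u_0$ being alive, $\widehat W=(d\theta)^{-r}Y^u_r+o_P(1)$.*

*Proof.* Suppose first that $k^*=k_{\rm tree}$. Take $j=0$, $r=\lceil k_{\rm tree}\rceil+t$, and
$$\widehat W=s^{-1}(d\theta)^{-r}\sum_{v\in\mathcal S^u_r}\zeta_v.$$
By (1), its conditional mean is $(d\theta)^{-r}Y_r^u$. Its conditional variance is at most $CS_r^u/(sd^r\kappa^r)=O_P(\kappa^{-t})$.

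Otherwise $k^*=k_{\rm loop}$ and $m<\sqrt n$. Take
$$r=\lceil\log_\kappa m\rceil,\qquad j=\lceil\log_d(n/m^2)\rceil+t.$$
Let $\mathcal A$ be the set of seeds other than $u$, and put $N=|\mathcal A|$ and $\Delta=N|d\theta|^r$. By (4) and Lemma 7(a),
$$S_k=O_P(Nd^r),\qquad\frac n{N\kappa^{2r}}=o_P(1),\qquad\frac1{sN\kappa^r}=o_P(1).\tag{6}$$
Condition on the labels and the search. The pairs inside $\mathcal S_k$ have not been examined, so their edges are still independent.

*Step 1: clustering the seeds.* Let $\mathcal G=\bigcup_{\alpha\in\mathcal A}\mathcal S_r^\alpha$. For an assignment $\sigma\in\{e_a\}^{\mathcal A}$, write $\sigma_v=\sigma_\alpha$ when $v\in\mathcal S_r^\alpha$. Define
$$D(\sigma)=\sum_{v\in\mathcal G}\sigma_vy_v^T,\qquad Q(\sigma)=\frac n{d\theta}\sum_{v\ne w\in\mathcal G}\Big(A_{vw}-\frac dn\Big)\sigma_v\sigma_w^T.$$
The matrix $Q(\sigma)$ is observable and has mean $D(\sigma)D(\sigma)^T+O(S_k)$. Bernstein's inequality and a union bound over the $L^N$ assignments give
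$$\max_\sigma\|Q(\sigma)-D(\sigma)D(\sigma)^T\|=O_P\Big(S_k\sqrt{\frac{nN}d}+\frac{nN}d+S_k\Big).\tag{7}$$
By (6) and $\Delta^2=N^2d^r\kappa^r$, this is $o_P(\Delta^2)$.

All edge probabilities are of order $d/n$, so with high probability every class contains at least $cN$ seeds. Thus $\sum_{\mathcal A}y_\alpha y_\alpha^T\succeq cNI$. Lemma 7(b) with $h=0$ gives
$$D(y)=(d\theta)^r\Big(\sum_{\alpha\in\mathcal A}y_\alpha y_\alpha^T+o_P(N)\Big).$$
Let $\hat\sigma$ maximize the smallest eigenvalue of $Q(\sigma)$. Comparing it with $\sigma=y$ in (7) shows that $D:=D(\hat\sigma)$ has smallest singular value at least $c\Delta$, with high probability.

*Step 2: naming the clusters.* The assignment $\hat\sigma$ does not use the inputs. By (1) and (6),
$$\widehat D:=\frac1s\sum_{v\in\mathcal G}\hat\sigma_v\zeta_v^T=D+O_P\big(\sqrt{S_k/s}\big)=D+o_P(\Delta).$$
Hence $\|\widehat D^{-1}\|=O_P(1/\Delta)$ and $\widehat D^{-1}D=I+o_P(1)$.

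*Step 3: reading off the target.* The pairs between $\mathcal G$ and $\mathcal S_r^u$ are still unused, and $S_r^u=O_P(d^r)$. Therefore
$$B:=\frac n{d\theta}\sum_{v\in\mathcal G}\sum_{w\in\mathcal S_r^u}\Big(A_{vw}-\frac dn\Big)\hat\sigma_v=DY_r^u+O_P\big(\sqrt{nS_kS_r^u}\big).$$
By (6), the error is $o_P(\Delta|d\theta|^r)$. Since $(d\theta)^{-r}Y_r^u=O_P(1)$ by (5), the estimate $\widehat W=(d\theta)^{-r}\widehat D^{-1}B$ has the required property. ∎

*Proof of Proposition 6 in this case.* For growing degree, (5) gives $\widehat W=y_u+o_P(1)$, and we round to the nearest label.

For bounded degree, $W_h$ is an $L^2$-bounded martingale on the broadcast tree, because $\kappa>1$. Its limit satisfies $\mathbb EWy^T=I$, where $y$ is the root label. Let $\psi(w)=w/\max\{K,\|w\|\}$. By symmetry, $\mathbb E\psi(W)=0$ and $\mathbb E\psi(W)y^T=c_0I$, with $c_0>0$ when $K$ is large.

Set $\phi=\psi(\widehat W)$. By Lemma 8 and (5), the average over $u$ of $\|\phi-\psi(W_h(u))\|$ tends to zero in probability as $n\to\infty$ and then $h\to\infty$. The law of large numbers for local functions gives (b) with $\Phi=c_0I$. ∎

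### 3.3 The Global Route

Now assume $k^*>\log_dn-2t-2$. Put $l=\lceil\frac12\log_dn\rceil+t$, and let $\mathcal V$ be the set of nodes within distance $2l+1$ of $u_0$. All edges at these nodes are visible at depth $2l+2\le k^*+4t+6$.

If $u_0$ and $u$ are both alive, then by (4) their spheres of radius $l$ have size of order at least $\sqrt n\,d^t$ in probability. Either the two balls meet, or the pairs between the two spheres are unexamined and contain an edge with high probability. So when $u_0$ is alive, $\mathcal V$ contains all but $o_P(n)$ alive nodes. Degrees have second moment $O(d^2)$, so the missing alive nodes carry $o_P(nd)$ edges.

*Growing degree.* All but $o_P(n)$ nodes are alive. Repeat Steps 1 and 2 with every node as its own group, treating unseen edges as absent and unseen $\zeta_v$ as zero. Applied to the full graph, the bound (7) is $O_P(n^2/\sqrt d)$. The missing edges add $o_P(n^2)$.

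Hence $D=\sum_v\hat\sigma_vy_v^T$ has smallest singular value at least $(1-o_P(1))n$, and $\widehat D=D+o_P(n)$. It follows that
$$\frac1n\sum_v\|\hat\sigma_v-Dy_v/n\|^2=L-1-\|D/n\|_F^2+o(1)=o_P(1).$$
Rounding $n\widehat D^{-1}\hat\sigma_u$ to the nearest label proves (a).

*Bounded degree.* By [8], all but $o_P(n)$ alive nodes lie in a single giant component, whose class sizes agree up to $o_P(n)$. Its complement has $(q+o_P(1))n$ nodes, where $q$ is the extinction probability and $dq<1$.

Form a graph $G'$ by keeping the observed graph on $\mathcal V$ and simulating an independent block model on $\mathcal V^c$, with i.i.d. uniform labels. Given the labeled component of $u_0$, the true graph outside it is a block model with nearly balanced labels. So $G'$ and its labels can be coupled to the true sample, and hence to a sample with i.i.d. labels, up to $o_P(n)$ labels and edges. Conditioning on $u_0$ being alive changes the law of the sample by $o(1)$ in total variation, because the fraction of alive nodes concentrates.

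Apply Fact B to $G'$ to obtain $z$. The simulated graph is subcritical, and the labels of each of its components can be shifted independently without changing the law. Its contribution to $\sum_vz_vy_v^T$ is therefore $o_P(n)$.

Reset $z_v=0$ outside $\mathcal V$. The guarantee of Fact B then holds for $D=\frac1n\sum_vz_vy_v^T$, with a smaller $c$. By (1),
$$\widehat D:=\frac1m\sum_vz_v\zeta_v^T=D+O_P(m^{-1/2}).$$
Let $\bar z=\frac1n\sum_vz_v$, and take $\phi=c_1\widehat D^T(z_u-\bar z)$ for a small constant $c_1$, projected onto the unit ball. This gives (b) with $\Phi=c_1D^TD$. For $L=2$, use $c_1(z_u-\bar z)/\widehat D$ instead, which gives $\Phi=c_1$. This completes the proof of Proposition 6. ∎

### 3.4 Proof of Theorem 2

*Part (a).* Delete $o$, choose a random neighbor $u_0$ as reference, and probe the other neighbors. Given the labels, two random neighbors of $o$ are independent of the remaining graph, and their law has bounded density relative to the uniform law. By Proposition 6(a), all but an $o_P(1)$ fraction of the neighbors are classified correctly. The average of their labels is $\theta y_o+o_P(1)$, which identifies $y_o$. The depth used is at most $k^*+11$.

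For bounded degree, fix $R$. Let $G^-$ be the graph obtained by erasing all edges at nodes within distance less than $R$ of $o$.

**Lemma 9.** *Up to $o(1)$ in total variation, the labeled view of depth $R$ from $o$, without inputs or node names, is a broadcast tree; $(G^-,y,X)$ is an independent sample of the model; and the nodes at depth $R$ are independent uniform members of their classes.*

*Proof.* Fix a labeled tree of depth $R$. Embed it in $[n]$, respecting labels, so that its nodes of depth less than $R$ are isolated in $G^-$. The probability of the union of $G^-$ and the tree equals the model probability of $G^-$ times $\prod p_{ij}/(1-p_{ij})$ over the tree edges. This factor depends only on the labeled tree.

Given the tree, the embedding is thus uniform, and $(G^-,y,X)$ has the model law tilted by the number of embeddings. Each class has $(e^{-d}+o_P(1))n/L$ isolated nodes, so the normalized tilt is bounded and tends to one. ∎

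We run the probe in $G^-$ from nodes at depth $R$. This needs depth at most $k^*+4t+6+R$, which is available if $t$ grows slowly enough.

*Part (b).* Take $R=1$. If $o$ has exactly two neighbors, call them $u_0,u$ in random order. If moreover $u_0$ is alive in $G^-$, put $g=\theta\phi(u_0,u)$. In all other cases put $g=0$.

Given $y_o$, $u_0$ and $(G^-,y,X)$, the node $u$ has asymptotic law $(1+\theta\langle y_u,y_o\rangle)/n$. So on the above event, the conditional mean of $\langle g,y_o\rangle$ is $\theta^2y_o^T\Phi y_o+o_P(1)$. The label $y_o$ is asymptotically independent of $(G^-,y,X)$, and the density of $u_0$ is bounded above and below. Since $\Phi\succeq0$ and $\mathbb E\operatorname{tr}\Phi\ge c$, we get $\liminf\mathbb E\langle g,y_o\rangle>0$. Outputting $e_a$ with probability $(1+\langle g,e_a\rangle/\sqrt L)/L$ proves (b).

*Part (c).* Fix $J$. Set aside $J$ random nodes at depth $R$, or all of them if there are fewer, and use the first alive one as $u_0$. The probability that $J$ nodes are set aside and none is alive is at most $q^J+o(1)$.

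At every other node $u$ of depth $R$, draw a sign with mean $\phi(u_0,u)$. By Lemma 9 and Proposition 6(b), these signs are asymptotically independent given the labeled tree, with means $\Phi y_u$. Run BP on the tree from these signs, with zero messages at the nodes set aside.

The map $x\mapsto\operatorname{artanh}(\theta\tanh x)$ is $|\theta|$-Lipschitz, so omitting $J$ signs changes the root posterior by at most $CJ|\theta|^R$. Let $n\to\infty$, then $R\to\infty$, then $J\to\infty$. Fact A gives $\liminf\mathrm{Acc}(k)\ge\mathrm{Acc}^*$.

It remains to bound the Bayes accuracy. The product $\prod_{i<j}(1-p_{ij})$ is the same for all balanced labelings. The posterior on balanced labelings is therefore proportional to
$$\prod_{ij:\,A_{ij}=1}\frac{p_{ij}}{1-p_{ij}}\ \prod_i(1+\zeta_iy_i).$$
Reveal all labels except those within distance less than $R$ of $o$ and those of $M$ other isolated nodes. For fixed $R$ and $M$, the hidden nodes have $\zeta_i=o_P(1)$. In the limit, the information about $y_o$ consists of the tree, its labels at depth $R$, and the sum of the hidden labels. That sum includes $M$ independent fair signs, so it becomes uninformative as $M\to\infty$. Letting $R\to\infty$ bounds the Bayes accuracy by $\mathrm{Acc}^*+o(1)$. ∎

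## 4 Noise Analysis

This section proves Theorem 3. The obstacle is that the shape of the view depends on the labels. Two branches can merge only at nodes of the same class, so both the presence and the absence of a cycle carry information. We remove this dependence by giving the classifier more data.

### 4.1 Unfolding the View

Write $-\log(1-p_{ij})=\frac{\tilde d}n(1+\tilde\theta\langle y_i,y_j\rangle)$. Then $\tilde d/d$ and $\tilde\theta/\theta$ are $1+O(d/n)$. Since $k\le\log_dn$, replacing $(d,\theta)$ by $(\tilde d,\tilde\theta)$ changes $H_r$ and $V_r$ by bounded factors. We drop the tildes after the next lemma.

Let $\mathcal T$ be a broadcast tree of depth $k$ with parameters $(\tilde d,\tilde\theta)$, root $o$, and labels $y_v=e_{a_v}$. Give each tree node its own input $X_v$ and an independent uniform *slot* $i_v\in[n/L]$. Give each slot $i$ an independent uniform *offset* $g_i\in\mathbb Z_L$. Define
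$$O_v:=(i_v,\ a_v+g_{i_v}).$$
The tree and the slots are independent of the labels. Beyond the slots, $O$ reveals only the label differences within each slot.

**Lemma 10.** *The view of depth $k$ can be generated from $(\mathcal T,O,X)$ so that it has the correct joint law with the root label.*

*Proof.* Identify the graph nodes with the *types* $(i,a)\in[n/L]\times\mathbb Z_L$, where $a$ is the class. A tree node $v$ has type $(i_v,a_v)$. Its numbers of children of the various types are independent Poisson variables. Each is positive with exactly the corresponding edge probability.

Scan $\mathcal T$ in breadth-first order. Keep the root, and keep another node if its parent is kept and no earlier kept node has its type. When processing a kept node of depth less than $k$, join its type to the types of its children. Ignore its own type and the types already processed. Each pair of types is then examined at most once, so this is exactly a breadth-first exploration of the graph.

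Use the inputs of the kept nodes, and name these nodes by a uniform injection into $[n]$. The construction only needs to know which tree nodes have equal types, and $u,v$ have equal types exactly when $O_u=O_v$. ∎

Throughout the rest of this section, $j=k-r$, and $|v|$ is the depth of $v$.

### 4.2 Controlling the Overlap

We show that, given $(\mathcal T,O)$ and the labels to depth $j$, the inputs look like pure noise. Fix $\mathcal T$ and those labels. Define
$$w_v=\sum_{u\succeq v}\theta^{2(|u|-|v|)},\qquad H=\#\{v:|v|<j\}+\sum_{|v|=j}w_v,\qquad V=\sum_{|v|>j}w_v^2,$$
where $u\succeq v$ ranges over $v$ and its descendants. Generation $l$ of the Poisson tree has $L^2$ norm at most $Cd^l$. Hence a node at depth $k-h$ has $\mathbb Ew_v^2\le C\kappa^{2h}$, and
$$\mathbb EH\le CH_r,\qquad\mathbb EV\le CV_r.\tag{8}$$
For two labelings $a,a'$ of $\mathcal T$, define their overlap vector
$$T=\sum_ve_{\tau_v},\qquad\tau_v=a_v-a'_v.$$

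**Lemma 11.** *There is $c_0>0$ such that the following holds if $V\le c_0n$. Draw $O$, and then draw $a,a'$ independently from the posterior given $O$ and the labels to depth $j$. For $x\ge2\sqrt LH$,*
$$\mathbb P(\|T\|>x)\le Ce^{-cx^2/V}.$$

*Proof.* If $V=0$, then $\|T\|\le\sqrt LH$ and the probability is zero. So assume $V>0$.

First let $a,a'$ be independent draws from the prior given the labels to depth $j$, and write $\mathbb E_0$ for this expectation. Then $\tau$ vanishes to depth $j$, and below depth $j$ it is a broadcast process with parameter $\theta^2$. Writing $p(v)$ for the parent of $v$, we have
$$\|\mathbb E_0T\|\le\sqrt LH,\qquad T-\mathbb E_0T=\sum_{|v|>j}w_v\big(e_{\tau_v}-\theta^2e_{\tau_{p(v)}}\big).$$
The sum is a martingale in breadth-first order. Azuma's inequality, applied to each coordinate, gives
$$\mathbb E_0\exp\big(c\|T-\mathbb E_0T\|^2/V\big)\le C.\tag{9}$$

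Let $\mathbb Q$ be the law under which the $O_v$ are i.i.d. uniform. The likelihood ratio of $O=(i_v,b_v)_v$ given $a$ is
$$\Lambda_a=\mathbb E_g\prod_vL\,\mathbb 1\{b_v=a_v+g_{i_v}\}.$$
Let $g'$ be an independent copy of $g$, and put $\bar g=\frac Ln\sum_ie_{g'_i-g_i}$. Integrating over each $O_v$ and then using Hoeffding's lemma,
$$\mathbb E_{\mathbb Q}[\Lambda_a\Lambda_{a'}]=\mathbb E_{g,g'}\prod_v\big(1+\langle\bar g,e_{\tau_v}\rangle\big)\le\mathbb E_{g,g'}e^{\langle\bar g,T\rangle}\le e^{C\|T\|^2/n}.\tag{10}$$

Put $Z=\mathbb E_0\Lambda_a$ and $F=\mathbb E_0[\mathbb 1\{\|T\|>x\}\Lambda_a\Lambda_{a'}]$. The probability in the lemma equals $\mathbb E_{\mathbb Q}[F/Z]$, with $0/0=0$. Since $F\le Z^2$, it is at most $(\mathbb E_{\mathbb Q}F)^{1/2}$. By (10), its square is at most
$$\mathbb E_0\big[\mathbb 1\{\|T\|>x\}\,e^{C\|T\|^2/n}\big].$$
On the event $\|T\|>x$ we have $\|T\|\le2\|T-\mathbb E_0T\|$. The claim now follows from (9) when $c_0$ is small. ∎

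*Proof of Theorem 3 for general $L$.* Compare the conditional law of $X$, given $(\mathcal T,O)$ and the labels to depth $j$, with the law of i.i.d. inputs from the marginal distribution. By (A2), the $\chi^2$ divergence is the posterior expectation of
$$\prod_v\big(1+s\langle e_{a_v},e_{a'_v}\rangle\big)-1\le e^{Cs\|T\|}-1.$$
Suppose $V\le c_0n$ and $s(H+\sqrt V)\le1$. By Lemma 11, the mean of this divergence over $O$ is at most $Cs(H+\sqrt V)$. Averaging over $\mathcal T$ and using (8), the total variation distance between the two joint laws is at most
$$C\big(sH_r+s\sqrt{V_r}\big)^{1/2}+CV_r/n.$$

Under the comparison law, $y_o$ is independent of $(\mathcal T,O,X)$, because a common shift of all labels is absorbed by the offsets. Every classifier then has accuracy $1/L$. Lemma 10 completes the proof. ∎

### 4.3 Two Classes

The term $s\sqrt{V_r}$ accounts for correlations between the inputs of nearby nodes. For $L=2$, a percolation argument removes it.

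Condition on $\mathcal T$, the slots, and the values $|\zeta_v|$, all of which are independent of the labels. The remaining information consists of the products $y_uy_v$ within each slot and the signs of the $\zeta_v$. We use a fair sign when $\zeta_v=0$. By (A2), the variables $y_v\operatorname{sign}\zeta_v$ are independent signs with means $|\zeta_v|$.

Add a vertex $\star$ with $y_\star=1$, and form a multigraph with three kinds of edges:

- the tree edges, with parameter $\theta$;
- edges between nodes in the same slot, with parameter $1$;
- an edge from each $v$ to $\star$, with parameter $|\zeta_v|$.

To apply Fact C, take i.i.d. fair signs $\gamma_v$ and set $x_v=\gamma_vy_v$. On the three kinds of edges, observe respectively
$$\gamma_u\gamma_v,\qquad\gamma_u\gamma_vy_uy_v,\qquad\gamma_v\gamma_\star\operatorname{sign}\zeta_v.$$
These observations have the form required by Fact C. Together with $(\gamma_o,\gamma_\star)$, they are equivalent to the data and $\gamma$. The pair $(\gamma_o,\gamma_\star)$ is independent of the observations and $x_ox_\star$ jointly. Consequently,
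$$(2\,\mathrm{Acc}(k)-1)^2\le\mathbb P(o\leftrightarrow\star).\tag{11}$$
After averaging over the $|\zeta_v|$, tree edges are open with probability $\theta^2$, slot edges are always open, and edges to $\star$ are open with probability $s$.

*Proof of Theorem 3 for $L=2$.* Call a component of the open tree edges a *cluster*. Let $\mathcal H$ be the union of the clusters that contain a node of depth at most $j$. Put
$$\varrho=\frac2n\sum_K|K|^2,$$
where the sum is over the other clusters. A cluster whose top node has depth $k-h$ is a Poisson$(\kappa)$ tree with $h$ generations. Its size has second moment at most $C\kappa^{2h}$. Therefore
$$\mathbb E|\mathcal H|\le CH_r,\qquad\mathbb E\varrho\le CV_r/n.$$

Suppose $o\leftrightarrow\star$, and follow an open path after its last visit to $\mathcal H$. After removing repeated clusters, we obtain $v_0\in\mathcal H$, distinct clusters $K_1,\dots,K_l$ outside $\mathcal H$, and nodes $u_b,v_b\in K_b$. Each $u_b$ shares a slot with $v_{b-1}$, and the edge from $v_l$ to $\star$ is open.

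Given the clusters, each such sequence satisfies these conditions with probability $s(2/n)^l$. The conditional probability of $o\leftrightarrow\star$ is thus at most $s|\mathcal H|\sum_{l\ge0}\varrho^l$. It follows that
$$\mathbb P(o\leftrightarrow\star)\le2s\,\mathbb E|\mathcal H|+\mathbb P(\varrho>1/2)\le C(sH_r+V_r/n).$$
With (11), this finishes the proof. ∎

## 5 Conclusion

When labels are scarce, depth has a sharp threshold that no choice of width or nonlinearity can lower. With at least $\sqrt n$ labels, the threshold is the smaller of the tree prediction and the typical graph distance. With fewer labels and $\kappa^2>d$, the best network first clusters its receptive field using cycles, and uses the labels only to name the clusters.

Three cases remain open, all for bounded degree. For $L\ge3$, $\kappa^2<d$ and $m>\sqrt n$, we prove that depth $k^*+O(1)$ suffices, but Theorem 3 does not match it. For $L\ge3$ we do not identify the best accuracy above the threshold. At $\kappa^2=d$ we locate the threshold only to within $O(\log\log n)$ layers. It would also be useful to know how much width the loop route requires.

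## Appendix A: Proofs for the Signal Argument

*Proof of Lemma 7.* Let $\mathcal F_l$ be generated by the labels, $u_0$, $u$, and the search up to $\mathcal S_l$. Let $U_l$ and $Z_l$ be the number and the label sum of the visited or deleted nodes. The number of unvisited nodes with label $e$ is
$$n_e=(n-U_l-\langle e,Z_l\rangle)/L.$$
Independently, each of them has no neighbor in $\mathcal S_l$ with probability
$$\pi_e=\exp\big(-\tilde d(S_l+\tilde\theta\langle e,Y_l\rangle)/n\big),$$
where $\tilde d,\tilde\theta$ are as in Section 4.1. Adding $u$ changes $S_j$ and $Y_j$ by $O(1)$, which does not affect the estimates below.

*Whole spheres.* Since $\mathbb E[S_{l+1}\mid\mathcal F_l]\le dS_l$, the maximal inequality gives $\max_lS_l/d^l=O_P(1)$. Fix $K$, and stop at the first $l$ with $S_l>Kd^l$. Put $\epsilon_l=d^{l+1}/n$, so that $\sum_{l<k}\epsilon_l=o(1)$.

Expand $n_e(1-\pi_e)$. In the label sum, terms that do not depend on $e$ cancel because $\sum_ee=0$. Before stopping, we get
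$$\mathbb E[S_{l+1}\mid\mathcal F_l]=dS_l\big(1+O_K(\epsilon_l)\big),$$
$$\mathbb E[Y_{l+1}\mid\mathcal F_l]=d\theta Y_l+O_K(\epsilon_l)\big(d\|Y_l\|+\|Z_l\|\big).$$
Both conditional variances are $O(dS_l)$.

Thus $S_l/d^l$ has total drift $o(1)$ and martingale increments of variance $O(d^{-l-1})$. This proves (a).

Likewise, $Y_l/(d\theta)^l$ has martingale increments of variance $O(\kappa^{-l-1})$. Since $|d\theta|>1$, its total drift is at most $o(1)\big(1+\max_l\|Y_l\|/|d\theta|^l\big)$. Hence this maximum is $O_P(1)$, and we may also stop when $\|Y_l\|>K|d\theta|^l$.

*Groups.* Let $l=j+b$. Write $p_{ij}/(1-p_{ij})=\frac{d'}n(1+\theta'\langle y_i,y_j\rangle)$, where $d'/d$ and $\theta'/\theta$ are $1+O(d/n)$. An unvisited node with label $e$ joins $\mathcal S^\alpha_{b+1}$ with probability exactly
$$\pi_e\,\frac{d'}n\big(S_b^\alpha+\theta'\langle e,Y_b^\alpha\rangle\big).$$
Before stopping,
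$$Ln_e\pi_e/n=\varphi+O_K(\epsilon_l|\theta|^l),\qquad\varphi:=(1-U_l/n)e^{-\tilde dS_l/n}=1+O_K(\epsilon_l).$$
The factor $\varphi$ does not depend on $e$. Summing over $e$ and $\alpha$ gives
$$\mathbb E[M_{b+1}\mid\mathcal F_l]=\big(1+O_K(\epsilon_l)\big)M_b+O_K(\epsilon_l)\,d^{-b}\sum_\alpha|c_\alpha|S_b^\alpha.$$
Different unvisited nodes contribute independently. The conditional variance is therefore at most $Cd\,|d\theta|^{-2b-2}\sum_\alpha|c_\alpha|S_b^\alpha$.

Now condition on $\mathcal F_j$ and use $\mathbb E[S_b^\alpha\mid\mathcal F_j]\le d^b$. The martingale increments of the stopped process have variance $O(N_c\kappa^{-b-1})$. Gronwall's inequality gives $\mathbb E\|M_b\|=O(N_c)$, so the total drift is $o(N_c)$ in $L^1$. Summing from $h$ to $r$ and letting $K\to\infty$ proves (b). ∎

## Appendix B: Counting Walks

*Proof of Theorem 5.* Let $W_h(u\to w)$ be the result of $h$ steps of (3) started from $y_u$ in place of $\zeta_u/s$.

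Put $\ell=\lfloor\frac1{10}\log_dn\rfloor$. Call a graph *tangle-free* if each of its balls of radius $\ell$ contains at most one cycle. The event $\Omega$ that our graph is tangle-free has probability $1-o(1)$ [9]. We claim that for fixed $h$ and a uniform node $w$,
$$\mathbb E\Big[\mathbb 1_\Omega\sum_{u\sim w}\big(z^r_{u\to w}-W_h(u\to w)\big)^2\Big]\le C\Big(\frac1{s\kappa^r}+\kappa^{-h}\Big)+o(1).\tag{12}$$

Both messages are sums over non-backtracking walks. On $\Omega$, we may restrict these sums to walks whose own graphs are tangle-free, and then drop the indicator. Expanding the square gives pairs of such walks from $w$ with a common first edge. Group the pairs by *shape*, meaning up to renaming of nodes. Let $\chi$ be the number of independent cycles in their union.

There are $O(r)$ shapes with $\chi=0$. For $\chi\ge1$, the union has at most three leaves, so it consists of $O(\chi)$ paths between branch points and walk endpoints. There are $(\log n)^{O(\chi)}$ such graphs, and $2^{O(\chi)}$ choices for the paths used by each walk. In a tangle-free graph, at most two non-backtracking walks of a given length at most $\ell$ join two given nodes. Each walk is therefore determined by its positions at $O(1)$ times and $O(1)$ further bits. In total there are $(\log n)^{O(\chi)}$ shapes.

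The labels of $O(\log n)$ distinct nodes have density $1+O(\log^2n/n)$ relative to i.i.d. signs. Average over labels along a spanning tree, and use (1) at the endpoints. This bounds the absolute contribution of one shape by $C(2/n)^\chi\theta^{-2r}/s$. Moreover,
$$\frac{\theta^{-2r}}{ns}=\frac{d^r}n\cdot\frac1{s\kappa^r}\le n^{-\delta+o(1)}.$$
So the shapes with $\chi\ge1$ contribute $o(1)$. Those with $\chi=0$ give the corresponding expectation on the broadcast tree, up to $o(1)$. On that tree, the input noise contributes $O(1/(s\kappa^r))$, and the martingale increments after generation $h$ contribute $O(\kappa^{-h})$. This proves (12).

Let $W$ be the martingale limit on the tree, and put $b_x(W)=\operatorname{sign}(W)\mathbb 1\{|W|>x\}$. We have
$$\int_0^\infty\mathbb E[y\,b_x(W)]\,dx=\mathbb E[yW]=1.$$
So we can choose $x>0$ with $\mathbb P(|W|=x)=0$ and $\mathbb E[y\,b_x(W)]>0$. Then $y\mapsto b_x(W)$ is a nontrivial symmetric channel. Its posterior mean is $\rho\,b_x(W)$, where $\rho=\mathbb E[y\,b_x(W)]/\mathbb P(|W|>x)$. By Fact A, choose $R$ so that BP from this channel has accuracy at least $\mathrm{Acc}^*-\varepsilon$.

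By (12), the fraction of directed edges with $b_x(z^r)\ne b_x(W_h)$ tends to zero in probability as $n\to\infty$ and then $h\to\infty$. Sizes of balls of fixed radius are uniformly integrable, so the fraction of nodes within distance $R$ of such an edge also tends to zero.

At the remaining nodes, the network runs BP from the values $b_x(W_h)$. On the limiting tree, these values come from disjoint subtrees and are independent given the labels at depth $R$. Letting $h\to\infty$ completes the proof. ∎
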